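\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\capa}{\mathrm{cap}}

\title{Safe Markov Chain Synthesis Under Density Bounds: Feasibility, Convergence Rate and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the design of a time-invariant Markov chain on a connected undirected graph that converges to a prescribed distribution and respects density upper bounds at all times. For one initial distribution, we prove that a reversible solution exists whenever the initial and target distributions satisfy the bounds strictly, and we construct it in polynomial time. For $m$ initial distributions, the construction approximates the smallest achievable scaling of the bounds within a factor $m+\varepsilon$, and the factor $m-\varepsilon$ is NP-hard. Safety can make convergence exponentially slow in the diameter of the graph, and our construction attains the optimal worst-case exponent up to a constant. Finally, even for one initial distribution, the best spectral gap of a safe chain on $n$ states is NP-hard to approximate within $2^{n^{1-\varepsilon}}$.
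\end{abstract}

\section{Introduction}

\subsection{Background}

In probabilistic swarm guidance, all agents move between bins according to one Markov chain, chosen so that the swarm converges to a desired distribution \cite{AB}. The agents need no clock, memory or communication. The fastest reversible chain can be found by a Semidefinite Program (SDP) \cite{BDX}, but it may crowd some bins during the transient. Upper bounds on the density of each bin are the basic safety constraint in this setting. The initial conditions that never violate them form the maximal invariant set \cite{GT}.

One approach to safety is to make the entire safe set invariant, which leads to linear conditions on the Markov matrix \cite{AKT}\cite{ADH}\cite{DEA}. These conditions are often infeasible. Another approach gives up time invariance and uses varying rates or density feedback \cite{EDKB}\cite{BCH}. For general Markov decision processes, safety from a given initial distribution is at least as hard as long-standing problems on linear recurrences \cite{AGV}. Template methods search for a policy together with an invariant polytope in polynomial space, and succeed only when a certificate of the chosen size exists \cite{ACMZ}.

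Janak and A\c{c}\i{}kme\c{s}e \cite{JA} showed that the maximal invariant set of an ergodic chain is finitely determined when its steady state is strictly safe. They then asked how to design a chain on a given connected graph that is safe for a given set of initial distributions. They proposed maximizing the spectral gap as a heuristic. To our knowledge, it has not been known when this design problem is feasible under density bounds, even for one initial distribution on a path.

This paper treats that problem on undirected graphs. We first show that the transient from any one initial vector can be kept arbitrarily close to, or below, the elementwise maximum of its initial and final values (Theorem~\ref{main}). For sets of initial distributions this gives an approximation algorithm (Corollary~\ref{approx}). We then prove that its factor is optimal unless P${}={}$NP (Theorem~\ref{hardcap}), and that the fastest safe chain cannot be usefully approximated (Theorem~\ref{hardrate}). Last, we exhibit a corridor on which every safe chain is exponentially slow (Proposition~\ref{corridor}). All of the lower bounds allow nonreversible chains.

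\subsection{Notation}

$\Delta$ is the probability simplex in $\mathbb{R}^n$, with $n\ge2$, and $\one$ is the all-ones vector. Inequalities, maxima and quotients of vectors are elementwise. We write $g_+=\max(g,0)$ and $v(C)=\sum_{i\in C}v_i$. Markov matrices are column stochastic, so distributions evolve as $x[k+1]=Mx[k]$. The target distribution is $v>0$, and $\nu=\min_i v_i\le 1/n$. An ergodic (irreducible and aperiodic) matrix with $Mv=v$ has \textit{gap} $\gamma(M)=1-\rho(M-v\one^T)$, where $\rho$ is the spectral radius. It is \textit{reversible} if $M_{ij}v_j=M_{ji}v_i$ for all $i,j$. Unmarked vector and operator norms come from the inner product $\langle f,g\rangle=\sum_i v_if_ig_i$. Complexity statements refer to rational data.

\section{Problem Formulation}

The data are a graph on $n$ nodes, a target $v$, a vector of density bounds $d>0$, and a finite set $\mathcal{X}_0\subset\Delta$ of initial distributions. A polytope of initial distributions can be replaced by its vertices.

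\begin{assumption}
The graph is undirected and connected, and an agent may remain at any node.
\end{assumption}

Let $D$ be the diameter of the graph. A Markov matrix $M$ is \textit{admissible} if it is ergodic, $Mv=v$, and $M_{ij}=0$ for all distinct nonadjacent $i,j$. Define
\begin{equation}
\kappa(M)=\sup_{x\in\mathcal{X}_0,\ k\ge0}\ \max_i\frac{(M^kx)_i}{d_i},
\end{equation}
and let $\kappa^*$ be its infimum over admissible $M$. We call $M$ \textit{safe} if $\kappa(M)\le1$. Equivalently, $\mathcal{X}_0$ lies in the maximal invariant subset $\mathcal{O}_\infty(M,\mathcal{X})$ of $\mathcal{X}=\{x\in\Delta\mid x\le d\}$.

Invariance of all of $\mathcal{X}$ is a much stronger requirement. Suppose that $\mathcal{X}\ne\emptyset$ and that the bounds of each node and its neighbors sum to at most one, as is natural for a large swarm. For each $i$, some $x\in\mathcal{X}$ then agrees with $d$ at $i$ and its neighbors. Invariance therefore implies $Md\le d$, and summing the entries gives $Md=d$. For an admissible $M$, this is possible only if $v$ is proportional to $d$.

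We measure the uncertainty in the initial condition by the \textit{envelope} $u$ and the \textit{spread} $\mu$ of $\mathcal{X}_0$:
\begin{equation}
u_i=\max_{x\in\mathcal{X}_0}x_i,\qquad \mu=\one^Tu .
\end{equation}
Note that $1\le\mu\le|\mathcal{X}_0|$.

\section{Safe Markov Chain Synthesis}

\subsection{Conceptual Design}

Symmetric \textit{conductances} $c_{ab}\ge0$ on the edges define a Laplacian
\[
(Lf)_a=\frac1{v_a}\sum_b c_{ab}(f_a-f_b).
\]
It is self-adjoint, with $\langle f,Lf\rangle=\sum_{a<b}c_{ab}(f_a-f_b)^2$.

A time-invariant chain cannot open its edges in sequence, but it can imitate this by running them at very different speeds. A \textit{schedule} is a list of $r$ sets of conductances, called \textit{stages}, with Laplacians $L_1,\dots,L_r$. We require all nonzero conductances to lie in $[\eta,1]$ for some $\eta>0$, and their edges together to connect the graph. For small $\theta>0$, set
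\begin{equation}\label{chain}
L=\sum_{j=1}^r\theta^jL_j,\quad M=\mathrm{diag}(v)(I-L)\,\mathrm{diag}(v)^{-1}.
\end{equation}

The \textit{clusters} after stage $j$ are the connected components formed by the edges used in stages $1,\dots,j$. Let $\Pi_j$ be the orthogonal projection that replaces a vector by its $v$-weighted mean on each cluster, with $\Pi_0=I$. With $L_{r+1}=0$, define
\begin{equation}
T_j(s)=\exp(-s\,\Pi_{j-1}L_j\Pi_{j-1})\,\Pi_{j-1}
\end{equation}
for $1\le j\le r+1$ and $s\ge0$. If $y$ is constant on the clusters after stage $j-1$, then on such a cluster $C$,
\begin{equation}\label{quotient}
\Pi_{j-1}L_jy=\frac1{v(C)}\sum_{a\in C,\ b\notin C}c_{ab}(y_a-y_b),
\end{equation}
where $c$ denotes the conductances of stage $j$. Thus $T_j(s)$ averages over the old clusters and then runs a continuous-time chain between them. In particular, $T_j(s)\ge0$ and $T_j(s)\one=\one$.

The next lemma is a quantitative form of the classical aggregation principle for systems with several time scales \cite{SA}\cite{CWSC}. We prove it because we need explicit bounds that hold for all times.

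\begin{lemma}\label{scales}
Let $0<\delta\le1$ and $0<\theta\le(\delta\eta\nu^5/28)^2$. Then $M$ in \eqref{chain} is admissible and reversible, and $\gamma(M)\ge\eta\nu\theta^r$. For every integer $k\ge0$ there are $j$ and $s$ such that
\[
\|(I-L)^k-T_j(s)\|\le\delta .
\]
\end{lemma}

\begin{proof}
Put $\beta=2/\nu^2$ and $\omega=\eta\nu$. Then $\|L_j\|\le2n/\nu\le\beta$. If $\Pi_jf=0$, each node $a$ is joined within its cluster, by fewer than $n$ edges, to a node $b$ with $f_af_b\le0$. The Cauchy--Schwarz inequality along this path gives
\begin{equation}\label{poincare}
\langle f,(L_1+\dots+L_j)f\rangle\ge\frac{\eta}{n}\max_af_a^2\ge\omega\|f\|^2 .
\end{equation}
The off-diagonal entries in a column of $M$ are nonnegative and sum to at most $\theta\beta<1$. Also $\|L\|\le2\theta\beta\le1/2$. Hence $M$ is admissible and reversible, its eigenvalues are positive, and \eqref{poincare} with $j=r$ bounds its gap.

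Let $j\in\{1,\dots,r\}$ be the least index with $k\le\theta^{-j-1/2}$, or let $j=r+1$ if there is none. Write $\Pi=\Pi_{j-1}$, and split $L=L_{\rm f}+L_{\rm m}+L_{\rm s}$ into the terms with index below, equal to, and above $j$. For $\lambda\in[0,1/2]$,
\[
0\le e^{-k\lambda}-(1-\lambda)^k\le ke^{-(k-1)\lambda}\lambda^2/2\le\lambda/2 .
\]
Replacing $(I-L)^k$ by $e^{-kL}$ therefore costs at most $\theta\beta$. By variation of constants, dropping $L_{\rm s}$ costs at most $k\|L_{\rm s}\|\le2\beta\sqrt\theta$.

Now let $\|f\|=1$, $y(t)=e^{-t(L_{\rm f}+L_{\rm m})}f$ and $y^\perp=(I-\Pi)y$. Put $\lambda_{\rm f}=\omega\theta^{j-1}$ and $\lambda_{\rm m}=\|L_{\rm m}\|\le\beta\theta^j$. Since $L_{\rm f}\Pi=\Pi L_{\rm f}=0$,
\begin{align*}
\dot y^\perp&=-L_{\rm f}\,y^\perp-(I-\Pi)L_{\rm m}y,\\
\Pi\dot y&=-\Pi L_{\rm m}\Pi y-\Pi L_{\rm m}y^\perp .
\end{align*}
The first equation, \eqref{poincare} and $\|y\|\le1$ give
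\[
\|y^\perp(t)\|\le e^{-\lambda_{\rm f}t}+\lambda_{\rm m}/\lambda_{\rm f}.
\]
If $j=1$, then $y^\perp=0$. Otherwise $k>\theta^{-j+1/2}$, so $\|y^\perp(k)\|\le(\sqrt\theta+\beta\theta)/\omega$. The second equation gives
\[
\|\Pi y(k)-T_j(\theta^jk)f\|\le\frac{\lambda_{\rm m}+k\lambda_{\rm m}^2}{\lambda_{\rm f}}\le\frac{\beta\theta+\beta^2\sqrt\theta}{\omega}.
\]
These estimates also hold for $j=r+1$, where $L_{\rm m}=L_{\rm s}=0$. The errors total at most $7\beta^2\sqrt\theta/\omega\le\delta$.
\end{proof}

\subsection{Synthesis Procedure}

It remains to find a schedule under which no node overshoots. An edge that has been opened stays open, and a node must then share the density ratio of its cluster. We therefore route the excess mass along a tree and open the edges starting from the downstream end. This ensures that no merged cluster holds more than its final mass. Within a stage, the conductances are chosen so that an upper bound on the state is nearly an eigenvector.

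Algorithm~\ref{alg} gives the details. Its third step is the standard path decomposition of an acyclic flow \cite{AMO}. The paths that start at a node $a$ have total weight $(\xi_+)_a$.

\begin{algorithm}
\caption{Markov matrix without overshoot from $u$}
\label{alg}
\begin{algorithmic}[1]
\State Set $\xi=u-(\one^Tu)v$, $g=\xi/v$, $\eta=\varepsilon\nu^3/8$ and $\theta=10^{-6}\varepsilon^4\nu^{18}$.
\State On a breadth-first spanning tree, find the unique flow with net outflow $\xi_a$ at each node $a$. Direct the edges with nonzero flow along the flow, and call them arcs.
\State Decompose the flow into weighted directed paths from $\{\xi>0\}$ to $\{\xi<0\}$. Let $p_{ab}$ be the total weight of the paths whose first arc is $(a,b)$.
\State Let $\varphi(a)$ be the length of the longest directed path starting at $a$, and let $H=\max_a\varphi(a)$.
\For{$j=1,\dots,H$}
\State Let $E_j$ be the set of arcs $(a,b)$ with $\varphi(a)=j$.
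\State For each cluster $C\subseteq\{\varphi<j\}$ after stage $j-1$, let $q_C$ be the sum of $p_{ab}$ over $(a,b)\in E_j$ with $b\in C$.
\State Set $z=-q_C/v(C)$ on each such $C$, $z=g_+$ on $\{\varphi=j\}$, and $z=0$ on $\{\varphi>j\}$.
\State Stage $j$ gives each $(a,b)\in E_j$ the conductance $\max(\eta,c^0_{ab})$, where $c^0_{ab}=p_{ab}/(z_a-z_b)$ if $p_{ab}>0$, and $c^0_{ab}=0$ otherwise.
\EndFor
\State Stage $H+1$ gives conductance $1$ to the remaining tree edges.
\State Return $M$ from \eqref{chain}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Let $u\in[-1,1]^n$ and $0<\varepsilon\le1$. Algorithm~\ref{alg} runs in polynomial time and returns a reversible admissible matrix $M$ such that
\begin{equation}\label{envelope}
M^ku\le\max\big(u,(\one^Tu)v\big)+\varepsilon\one\quad\text{for all }k\ge0 .
\end{equation}
Its gap satisfies $\gamma(M)\ge(10^{-6}\varepsilon^4\nu^{18})^{2D+2}$.
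\end{theorem}

\begin{proof}
Note that $|g_a|\le1/\nu+n\le2/\nu$ for all $a$. We first show that
\begin{equation}\label{stagebound}
T_j(s)g\le g_++(\varepsilon/2)\one\quad\text{for all }j\text{ and }s.
\end{equation}

Fix $j\le H$ and write $\Pi=\Pi_{j-1}$. The height $\varphi$ decreases strictly along arcs. So after stage $j-1$, each node with $\varphi\ge j$ is a cluster by itself, and every other cluster $C$ lies in $\{\varphi<j\}$. All arcs that start in such a $C$ have already been used, so no path can leave $C$. It follows that $-\xi(C)$ is the total weight of the paths that enter $C$ from outside. These include the paths counted by $q_C$, and therefore
\begin{equation}\label{deficit}
-2/\nu\le\xi(C)/v(C)\le-q_C/v(C)\le0 .
\end{equation}
Let $\hat z$ equal $g_+$ on $\{\varphi>j\}$ and zero elsewhere. By \eqref{deficit}, $\Pi g\le z+\hat z$ and $|z_a|\le2/\nu$. Moreover $T_j(s)\hat z=\hat z$, because no edge used so far touches the support of $\hat z$.

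If $p_{ab}>0$, then $z_a=g_a>0\ge z_b$. Hence $0<c^0_{ab}\le\xi_a/g_a=v_a$, and the conductances lie in $[\eta,1]$. Let $L^0$ be the Laplacian of $c^0$. Every arc of $E_j$ satisfies $c^0_{ab}(z_a-z_b)=p_{ab}$. By \eqref{quotient}, $\Pi L^0z$ equals $\sum_bp_{ab}/v_a=z_a$ at a node of height $j$. It equals $-q_C/v(C)$ on a lower cluster $C$, and zero elsewhere. Thus $\Pi L^0z=z$.

The conductances of $L_j$ differ from $c^0$ by at most $\eta$. So $\Pi L_jz=z+\tilde z$, where
\[
\max_a|\tilde z_a|\le\frac{n\eta}{\nu}\cdot\frac4\nu\le\frac\varepsilon2 .
\]
Solving $\frac{d}{ds}T_j(s)z=-T_j(s)z-T_j(s)\tilde z$ yields
\[
T_j(s)z=e^{-s}z-\int_0^se^{t-s}T_j(t)\tilde z\,dt\le e^{-s}z+\frac\varepsilon2\one .
\]
Since $T_j(s)\ge0$, we have $T_j(s)g=T_j(s)\Pi g\le T_j(s)z+\hat z$. Together with $e^{-s}z+\hat z\le g_+$, this proves \eqref{stagebound} for $j\le H$. After stage $H$ no flow passes between clusters, so $\Pi_Hg=0$ and $T_j(s)g=0$ for $j>H$.

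Apply Lemma~\ref{scales} with $\delta=\varepsilon\nu/4$, for which the chosen $\theta$ is small enough. Then $(I-L)^kg$ is within $\delta\|g\|\le\varepsilon/2$ of some $T_j(s)g$ in norm. Using $v_a|f_a|\le\|f\|$, we obtain
\begin{align*}
M^ku&=(\one^Tu)v+\mathrm{diag}(v)(I-L)^kg\\
&\le(\one^Tu)v+\xi_++\varepsilon\one ,
\end{align*}
which is \eqref{envelope}. The tree has diameter at most $2D$, so $H\le2D$ and $\gamma(M)\ge\eta\nu\theta^{2D+1}\ge\theta^{2D+2}$. Finally, the algorithm uses polynomially many arithmetic operations on rationals of polynomial bit length.
\end{proof}

\begin{corollary}\label{approx}
If $\mathcal{X}_0$ has envelope $u$ and spread $\mu$, then
\begin{equation}\label{sandwich}
\max_i\frac{\max(u_i,v_i)}{d_i}\le\kappa^*\le\max_i\frac{\max(u_i,\mu v_i)}{d_i}.
\end{equation}
For each $\delta>0$, a reversible admissible $M$ with $\kappa(M)\le(\mu+\delta)\kappa^*$ can be computed in polynomial time. If $u<d$ and $\mu v<d$, a safe one can be computed in polynomial time. In particular, if $v<d$, every distribution $x[0]<d$ lies in $\mathcal{O}_\infty(M,\mathcal{X})$ for some reversible admissible $M$.
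\end{corollary}

\begin{proof}
The lower bound follows from $k=0$ and $k\to\infty$. For $x\in\mathcal{X}_0$ we have $M^kx\le M^ku$, so Theorem~\ref{main} attains the upper bound up to $\varepsilon/\min_id_i$. The two bounds differ by a factor of at most $\mu$, and $\mu=1$ for a single distribution.
\end{proof}

\begin{remark}
The condition $x[0]<d$ cannot be weakened to $x[0]\le d$. On a path of four nodes with uniform $v$, take $x[0]=(0.4,0.3,0.3,0)^T$ and $d=(0.5,0.3,0.5,0.5)^T$. Every admissible $M$ is symmetric with $M_{21}>0$, so $x_2[1]=0.3+0.1M_{21}>d_2$.
\end{remark}

\begin{remark}
Theorem~\ref{main} applied to $-x[0]$ gives a chain with $x[k]\ge\min(x[0],v)-\varepsilon\one$ for all $k$. Density lower bounds alone can therefore be met in the same way.
\end{remark}

\section{Complexity of Safe Synthesis}

We now show that the factor $\mu$ cannot be improved and that the convergence rate cannot be optimized efficiently. To rule out all admissible chains at once, we replace a trajectory by its discounted average, a standard device for Markov decision processes.

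Let $M$ be admissible, let $w$ be a positive multiple of $v$, and let $\ell\ge0$ be an initial vector. For $\tau>0$, define $y\ge0$ by
\begin{equation}\label{average}
w_iy_i=\sum_{k\ge0}\frac{\tau^k}{(1+\tau)^{k+1}}(M^k\ell)_i .
\end{equation}
The coefficients sum to one, so $w_iy_i$ inherits any bound that $(M^k\ell)_i$ satisfies for all $k$. Shifting the index of the sum gives the balance equation
\begin{equation}\label{balance}
\ell_i=w_iy_i+\tau\sum_{j\ne i}(M_{ji}w_iy_i-M_{ij}w_jy_j).
\end{equation}

\subsection{Networks of Sources and Gates}

Fix an integer $m\ge2$ and a rational $\varepsilon\in(0,1/2]$. A \textit{network} is a connected bipartite graph whose two classes are called \textit{sources} and \textit{gates}. Each gate has a nonnegative integer \textit{capacity}, and sources have capacity zero. Each source has a \textit{load} of at least one, which is present in some nonempty subset of a finite set of \textit{scenarios}.

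We write $\capa(Z)$ for the total capacity of a set of nodes, and $\load(Z)$ for the load present in it in a given scenario. The set is \textit{light} if $\load(Z)\le(1+\varepsilon)\capa(Z)$ in every scenario. We require that the whole network be light and that all scenarios have the same total load $\Lambda$.

A network defines a synthesis problem as follows. Put $\zeta=\varepsilon/(\Lambda+3mn)$. Let $w_i$ be the capacity of node $i$ if this is positive, and $\zeta^2$ otherwise. Set $v=w/\one^Tw$. Each scenario, with load vector $\ell$, gives the initial distribution $\ell/\Lambda$. The bound $d_i$ is $(1+2\varepsilon)w_i/\Lambda$ at a gate, and twice the load divided by $\Lambda$ at a source. Then $u<d$, and $v<d$ because the network is light.

Call a stage \textit{gentle} if its conductances are $0$ or $1$, and each new cluster it creates is light and arises in one of two ways:
\begin{enumerate}
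\item by merging light clusters;
\item by attaching isolated sources to one light cluster, each by a single edge.
\end{enumerate}

\begin{lemma}\label{gentle}
If a network has a schedule of $r$ gentle stages, it has a safe reversible admissible matrix with gap at least $(\varepsilon\nu)^{O(r)}$.
\end{lemma}

\begin{proof}
Fix a scenario and put $f=\ell/w$. We claim that $T_j(s)f\le\max(f,(1+\varepsilon)\one)$. Every cluster is light or is a single source, and the mean of $f$ on a light cluster is at most $1+\varepsilon$. The claim is thus clear for clusters that do not change. A merge of the first kind only averages values that are at most $1+\varepsilon$.

In a merge of the second kind, the sources have equal weights and equal conductances. By \eqref{quotient}, their mean value and the value on the light cluster form a two-state system. The value on the cluster therefore moves monotonically between two numbers that are at most $1+\varepsilon$. The value at each source is an average of its initial value and past values on the cluster. This proves the claim.

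We have $\|f\|\le\Lambda/\zeta^2\le2/\nu$. Lemma~\ref{scales} with $\eta=1$ and $\delta=\varepsilon\nu^2/2$ gives one matrix, for all scenarios, such that each $(I-L)^kf$ differs from some $T_j(s)f$ by at most $\delta\|f\|/\sqrt\nu\le\varepsilon$ in every entry. This matrix is safe. Its gap is at least $\nu\theta^r$ with $\theta=(\varepsilon\nu^7/56)^2$.
\end{proof}

For the converse direction, define the \textit{flux} of a source $a$ under an admissible $M$ as
\[
\psi_a=w_a(1-M_{aa})=\sum_{j\ne a}M_{aj}w_j>0 .
\]
Sources of large flux release their load before sources of comparable or smaller flux can pass it on.

\begin{lemma}\label{trap}
Let $M$ be admissible with $(1+2\varepsilon)\kappa(M)\le C\le m$, and let $c>0$. Suppose that every source in a set $Z$ has flux at least $c$, and that every node outside $Z$ with a neighbor in $Z$ is a source of flux at most $2c$. Then in every scenario,
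\[
\load(Z)\le C\,\capa(Z)+\varepsilon .
\]
\end{lemma}

\begin{proof}
Take $\tau=\zeta/c$ in \eqref{average}. Then $y\le C$ on the gates. At a source $a\in Z$, \eqref{balance} gives $\tau\psi_ay_a\le\ell_a+\tau\psi_aC$, and so $w_ay_a\le\zeta\ell_a+\zeta^2C$. Therefore
\[
\sum_{i\in Z}w_iy_i\le C\,\capa(Z)+\zeta\Lambda+n\zeta^2C .
\]
Now sum \eqref{balance} over $Z$. The terms for edges inside $Z$ cancel. Each edge leaving $Z$ joins a gate to a source of flux at most $2c$, so these edges contribute at most $2\tau cnC=2\zeta nC$. The additive terms total at most $\zeta(\Lambda+3mn)=\varepsilon$.
\end{proof}

\subsection{Encoding Set Cover}

We use Trevisan's hardness theorem for set cover with sets of bounded size \cite{Tre}, in the following weak form. For every integer $\alpha\ge1$ there is an integer $B$ for which this promise problem is NP-hard. The input is an integer $k_0$ and a family of sets, each of size at most $B$, that covers $N$ elements. In a \textit{yes} instance, at most $k_0$ of the sets suffice for a cover. In a \textit{no} instance, every cover needs more than $(\alpha+1)k_0$ sets.

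We may assume $N/B\le k_0\le N$, since otherwise the answer is immediate. In a no instance, any subfamily of at most $\alpha k_0$ sets leaves more than $k_0\ge N/B$ elements uncovered.

Take $\alpha=3m$, $h=\alpha B$ and $W=N^h$. We nest copies of the instance, an idea used by Kortsarz and Nutov for the maximum coverage tree problem \cite{KN}. Let $\mathcal{T}_0$ be a single gate of capacity $3h$, which is its root. For $1\le t\le h$, let $\mathcal{T}_t$ consist of:
\begin{itemize}
\item a root gate of capacity zero;
\item one copy of $\mathcal{T}_{t-1}$ for each element;
\item one source of load $N^t/k_0$ for each set, adjacent to the root and to the roots of the copies for its elements.
\end{itemize}
The \textit{gadget} is $\mathcal{T}_h$ together with an \textit{entry} source of load $(h+1)W$ adjacent to its root. All of its loads are present in every scenario. Its size is polynomial because $h$ is a constant.

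\begin{lemma}\label{gadget}
For a yes instance, $2h+1$ gentle stages join the entry and all gates of the gadget into one cluster $Z$ with $\capa(Z)-\load(Z)\ge mW$. For a no instance, every connected subset $Z$ of the gadget that contains the entry satisfies $\load(Z)\ge m\,\capa(Z)+W$.
\end{lemma}

\begin{proof}
(Yes) Fix a minimum cover. Each of its sets has a private element, which lies in no other set of the cover. Call capacity minus load the \textit{surplus}. We show by induction that after $2t$ stages, the gates of each copy of $\mathcal{T}_t$ lie in one cluster of surplus at least $(3h-t)N^t$. This is true for $t=0$.

In stage $2t-1$, in every copy of $\mathcal{T}_t$, attach each source of the cover to the cluster of one of its private elements. This is gentle because
\[
N^t/k_0\le BN^{t-1}\le(3h-t+1)N^{t-1}.
\]
In stage $2t$, use all other edges at these sources. This merges light clusters, and the resulting surplus is at least $(3h-t+1)N^t-N^t$. After stage $2h$, attach the entry. The surplus left is at least $(h-1)W\ge mW$.

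(No) Let $s_tN^t$ be the maximum of $m\,\capa(Z)-\load(Z)$ over connected $Z\subseteq\mathcal{T}_t$ that contain the root. Then $s_0=\alpha h$ and $s_t\ge0$. Suppose the top-level sources of $Z$ form the subfamily $\mathcal{A}$. Then $Z$ meets only copies for elements covered by $\mathcal{A}$, and each nonempty intersection is connected and contains the root of that copy. Hence
\begin{align*}
s_t&\le\max_{\mathcal{A}}\Big(\frac{|\bigcup\mathcal{A}|}{N}s_{t-1}-\frac{|\mathcal{A}|}{k_0}\Big)\\
&\le s_{t-1}-\min(\alpha,\,s_{t-1}/B),
\end{align*}
by considering the cases $|\mathcal{A}|>\alpha k_0$ and $|\mathcal{A}|\le\alpha k_0$. If $s_h>h=\alpha B$, then each of the $h$ steps lowers $s_t$ by at least $\alpha$, which gives the contradiction $s_h\le0$. Thus $s_h\le h$, and adding the load of the entry proves the claim.
\end{proof}

\subsection{Inapproximability}

\begin{theorem}\label{hardcap}
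Fix integers $m>p\ge1$ and $\delta>0$, and let $\mu_0=m/p$. Consider problems with $m$ initial distributions, spread at most $\mu_0$, $u<d$ and $v<d$. It is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item some reversible admissible matrix is safe;
\item every admissible matrix has $\kappa(M)\ge\mu_0-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\varepsilon$ with $(\mu_0-\varepsilon)/(1+2\varepsilon)\ge\mu_0-\delta$. Take one gadget, let $\Lambda_0$ be its total load, and put $K=\lceil\Lambda_0/\varepsilon\rceil$. Join the entry to a \textit{hub} gate of capacity zero. Join the hub to $K$ groups of $m$ \textit{main} sources. Each main source has load $\mu_0W$ and its own pendant gate of capacity $W$. There are $m$ scenarios, and the load of the $i$th source of each group is present in scenarios $i+1,\dots,i+p$ modulo $m$.

In every scenario, a group with its pendant gates has load $mW$ and capacity $mW$. So $\Lambda=KmW+\Lambda_0\le(1+\varepsilon)KmW$, and the network is light. The spread is $(\mu_0KmW+\Lambda_0)/\Lambda\le\mu_0$.

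(Yes) Form the cluster of Lemma~\ref{gadget} and merge it with the hub. Attach the main sources one at a time, group by group, each followed by its pendant gate. In every scenario the surplus is at least $mW$ between groups, so it stays nonnegative within a group. Finally, attach the unused sources of the gadget. All stages are gentle, and Lemma~\ref{gentle} gives a safe matrix.

(No) Let $M$ be admissible and put $C=(1+2\varepsilon)\kappa(M)$. We must show $C\ge\mu_0-\varepsilon$, so assume $C\le\mu_0$. Let $a$ be a main source of largest flux $c$, and choose a scenario in which its load is present. Consider the subgraph induced by $a$, all gates, and the gadget sources of flux at least $c$. The component $Z$ of $a$ satisfies the hypotheses of Lemma~\ref{trap}. It consists of $a$, its pendant gate, the hub, and possibly a connected subset of the gadget that contains the entry. Lemmas~\ref{trap} and~\ref{gadget} give
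\[
\varepsilon\ge\load(Z)-C\,\capa(Z)\ge(\mu_0-C)W\ge\mu_0-C.\qedhere
\]
\end{proof}

With $p=1$, this theorem and Corollary~\ref{approx} show that the approximation threshold for $m$ initial distributions is exactly $m$. The no instances also show, without any complexity assumption, that the factor $\mu$ in \eqref{sandwich} is sharp.

For one strictly safe initial distribution and a strictly safe target, a safe chain always exists. The next result shows that finding a fast one is nevertheless hard, even if the bounds may be exceeded by any constant factor.

\begin{theorem}\label{hardrate}
For every integer $\kappa_0\ge1$ and every $\delta\in(0,1)$ there is a constant $A$ with the following property. For problems with one initial distribution $x[0]<d$ and with $v<d$, it is NP-hard to distinguish between these cases:
\begin{enumerate}
\item some safe reversible admissible matrix has $\gamma(M)\ge n^{-A}$;
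\item every admissible matrix with $\kappa(M)\le\kappa_0$ has $\gamma(M)\le2^{-n^{1-\delta}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\varepsilon=1/2$, $m=2\kappa_0$, and a single scenario. Connect $Q$ gadgets with entries $a_1,\dots,a_Q$ by a path $a_1,b_1,a_2,b_2,\dots,a_Q,b_Q$. The gates $b_1,\dots,b_{Q-1}$ have capacity zero, and $b_Q$ has capacity $\lceil\Lambda\rceil$. Choose $Q$ polynomial in the size of the gadget and so large that $n2^{2-Q}\le2^{-n^{1-\delta}}$. Since $W\le n$, both $\Lambda$ and $1/\nu$ are polynomial in $n$.

(Yes) Run the stages of Lemma~\ref{gadget} in all gadgets at once. Use all edges of the path in the next stage, and then attach the unused sources. These are $2h+3$ gentle stages, so Lemma~\ref{gentle} gives a safe matrix with gap $n^{-O(1)}$.

(No) Suppose $\kappa(M)\le\kappa_0$. Fix $i<Q$ and put $c=\psi_{a_i}$. Consider the subgraph induced by all gates and the sources of the $i$th gadget with flux at least $c$. Let $Z$ be the component of $a_i$. By Lemma~\ref{gadget}, $\load(Z)\ge m\,\capa(Z)+1$. Lemma~\ref{trap} with $C=m$ then forces $a_{i-1}$ or $a_{i+1}$ to have flux above $2c$. Starting from $i=1$, induction gives $\psi_{a_{i+1}}>2\psi_{a_i}$ for all $i<Q$. Since $\psi_{a_Q}\le\zeta^2$, an agent at $a_1$ leaves it with probability at most $2^{1-Q}$ per step.

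Let $t_j$ be the expected hitting time of node $j$ from $a_1$, with $t_{a_1}=0$. Let $\lambda_2,\dots,\lambda_n$ be the eigenvalues of $M$ other than $1$. The formula for Kemeny's constant \cite{LL}, valid for every ergodic chain, is
\[
\sum_jv_jt_j=\sum_{i=2}^n\frac1{1-\lambda_i}.
\]
The left side is at least $(1-v_{a_1})2^{Q-1}\ge2^{Q-2}$. The right side is at most $n/\gamma(M)$. Hence $\gamma(M)\le n2^{2-Q}$.
\end{proof}

\begin{remark}
Both theorems also apply to algorithms that return a matrix without reporting its value. The no case of Theorem~\ref{hardcap} uses $\kappa(M)$ only to bound $y$ on the gates, and $y$ is obtained from $M$ by solving the linear system \eqref{balance}. In Theorem~\ref{hardrate}, it suffices to inspect the diagonal entry of $M$ at $a_1$.
\end{remark}

\section{Example}

Slow convergence can be unavoidable even for a uniformly spread swarm in a corridor, with the same bound in every bin. Fix integers $\kappa_0\ge2$ and $Q\ge1$, a number $0<\sigma\le1/(64\kappa_0)$, and $b=8\kappa_0$. The corridor is a path. It begins with $2Q+2$ \textit{doors}, which are single bins. Consecutive doors are separated by a \textit{room} of $b$ bins. After the last door comes a \textit{hall} of $(2Q+1)b$ bins. In total, $n=(2Q+1)(2b+1)+1$.

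Let $w$ equal $1$ at the doors, $\sigma$ in the rooms, and $2-\sigma$ in the hall. Set
\[
v=w/n,\qquad x[0]=\one/n,\qquad d=\kappa_0\one/n .
\]
The task is to move most of the agents from the rooms to the hall. Safe chains exist by Corollary~\ref{approx}. If safety is ignored, the conductance $\sigma/(4n)$ on every edge gives a chain with nonnegative eigenvalues. Its gap is at least $\sigma/(4n^2)$ by the argument for \eqref{poincare}.

\begin{proposition}\label{corridor}
Let $\chi=32\kappa_0\sigma\le1/2$. Every safe admissible matrix for the corridor has $\gamma(M)\le\chi^Q$. The total variation distance from $x[k]$ to $v$ exceeds $1/7$ for all $k\le\chi^{-Q}$.
\end{proposition}

\begin{proof}
On a path, stationarity and irreducibility give $c_i:=M_{i+1,i}w_i=M_{i,i+1}w_{i+1}>0$. Let $R_j$ be the sum of $1/c_i$ over the $b+1$ edges between the two doors of room $j$. Fix $2\le j\le2Q$. Use \eqref{average} with $\ell=\one$ and $\tau=4\sigma bR_j$, and define the currents $J_i=\tau c_i(y_i-y_{i+1})$. Then $y\le\kappa_0$ at the doors, and \eqref{balance} becomes
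\begin{equation}\label{current}
J_i-J_{i-1}=1-w_iy_i .
\end{equation}

We first bound the mass in room $j$. If the maximum of $y$ in the room exceeds $\kappa_0$ and occurs at bin $i$, then $J_{i-1}\le0$. By \eqref{current}, all currents from $i$ to the right door are at most $b$. In every case, therefore, $y\le\kappa_0+bR_j/\tau$ in the room. The sum of $w_iy_i$ over the room is thus at most $\sigma\kappa_0b+b/4\le b/2$.

Next, suppose that a current $J>0$ leaves the right door of room $j$ towards room $j+1$. The next bin has $y<\kappa_0$, so $\sigma y<1$ there, and by \eqref{current} the next current is larger. By induction, all currents across room $j+1$ are at least $J$. The total drop in $y$ is at most $\kappa_0$, so $J\le\kappa_0\tau/R_{j+1}$. The same argument applies on the left.

Put $R=\min(R_{j-1},R_{j+1})$. Summing \eqref{current} over room $j$ and its doors gives
\[
b\le\frac b2+2\kappa_0+\frac{2\kappa_0\tau}{R}=\frac{3b}4+\frac{8\kappa_0\sigma bR_j}{R},
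\]
that is, $R\le\chi R_j$.

Start at the middle room $Q+1$ and repeatedly move to a neighboring room of least resistance. The resistance falls at each move, so the direction never reverses, and an end room is reached after $Q$ moves. Every edge that touches a room has $c_i\le\sigma$. Hence $R_{Q+1}\ge\chi^{-Q}(b+1)/\sigma$, and some edge of the middle room has $c_i\le\sigma\chi^Q$.

Each side of this edge has $w$-weight at least one. The Rayleigh quotient of the centered indicator of one side gives $\gamma(M)\le2c_i\le\chi^Q$.

Finally, each step replaces the entries of $nx[k]/w$ by averages, so they stay in $[0,1/\sigma]$. At most $\chi^Q/n$ net mass therefore crosses the edge per step. The left side starts with an excess of at least $Qb(1-\sigma)/n$ over its target. For $k\le\chi^{-Q}$, the excess is still at least $(Qb(1-\sigma)-1)/n$. This exceeds $1/7$, since $b\ge16$, $\sigma\le1/128$ and $n\le6.25\,Qb$.
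\end{proof}

For fixed $\kappa_0$ and $\sigma$, safe convergence takes $2^{\Omega(n)}$ steps. Maximizing the spectral gap, as suggested in \cite{JA}, must therefore produce an unsafe chain on long corridors, although safe chains exist.

Taking $\kappa_0=3$ and $\sigma=1/(96n)$ gives $\gamma(M)\le n^{-Q}=\nu^{\Omega(D)}$ for every safe chain. Algorithm~\ref{alg} with $\varepsilon=1/n$ returns a safe chain with gap at least $\nu^{O(D)}$. The exponent in Theorem~\ref{main} is thus optimal up to a constant factor.

\begin{remark}
The obstructions come from the absence of memory. Suppose that each agent starts asleep, wakes with probability $\lambda$ per step, and afterwards follows an admissible $M$. Then
\[
x[k]=(1-\lambda)^kx[0]+\sum_{j<k}\lambda(1-\lambda)^{k-1-j}M^jx[0].
\]
This lies within $\lambda\sum_{j\ge0}\|M^jx[0]-v\|_1$ of the segment from $x[0]$ to $v$, in the usual $1$-norm. For reversible $M$, the distance is at most $\lambda/(\gamma(M)\sqrt\nu)$. With this one initialized bit and a small $\lambda$, the chain found by the SDP becomes safe whenever $u<d$ and $v<d$.
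\end{remark}

\section{Conclusion}

On a connected undirected graph, density upper bounds that hold strictly at the initial and target distributions can always be maintained by a reversible, time-invariant Markov chain. We gave a polynomial-time construction and extended it to sets of initial distributions, at the cost of a factor equal to their spread. That factor is optimal unless P${}={}$NP, and the worst-case convergence rate is optimal up to a constant in the exponent. Unlike the unconstrained reversible problem, the search for the fastest safe chain is intractable even approximately. Directed graphs, and simultaneous upper and lower bounds, are not covered by our construction.

\begin{thebibliography}{99}

\bibitem{AB} B. A\c{c}\i{}kme\c{s}e and D. S. Bayard. Markov chain approach to probabilistic guidance for swarms of autonomous agents. \textit{Asian Journal of Control}, 17(4), 2015.

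\bibitem{BDX} S. Boyd, P. Diaconis, and L. Xiao. Fastest mixing Markov chain on a graph. \textit{SIAM Review}, 46(4), 2004.

\bibitem{GT} E. G. Gilbert and K. T. Tan. Linear systems with state and control constraints: The theory and application of maximal output admissible sets. \textit{IEEE Trans. Automatic Control}, 36(9), 1991.

\bibitem{AKT} A. Arapostathis, R. Kumar, and S. Tangirala. Controlled Markov chains with safety upper bound. \textit{IEEE Trans. Automatic Control}, 48(7), 2003.

\bibitem{ADH} B. A\c{c}\i{}kme\c{s}e, N. Demir, and M. W. Harris. Convex necessary and sufficient conditions for density safety constraints in Markov chain synthesis. \textit{IEEE Trans. Automatic Control}, 60(10), 2015.

\bibitem{DEA} N. Demirer, M. El Chamie, and B. A\c{c}\i{}kme\c{s}e. Safe Markov chains for density control of ON/OFF agents with observed transitions. arXiv:1612.07367, 2016.

\bibitem{EDKB} K. Elamvazhuthi, V. Deshmukh, M. Kawski, and S. Berman. Mean-field controllability and decentralized stabilization of Markov chains, Part I: Global controllability and rational feedbacks. arXiv:1703.08243, 2017.

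\bibitem{BCH} S. Bandyopadhyay, S.-J. Chung, and F. Y. Hadaegh. Probabilistic and distributed control of a large-scale swarm of autonomous agents. \textit{IEEE Trans. Robotics}, 33(5), 2017.

\bibitem{AGV} S. Akshay, B. Genest, and N. Vyas. Distribution-based objectives for Markov decision processes. In \textit{Proc. LICS}, 2018.

\bibitem{ACMZ} S. Akshay, K. Chatterjee, T. Meggendorfer, and D. \v{Z}ikeli\'c. MDPs as distribution transformers: Affine invariant synthesis for safety objectives. In \textit{Proc. CAV}, 2023.

\bibitem{JA} D. Janak and B. A\c{c}\i{}kme\c{s}e. Maximal invariant set computation and design for Markov chains. arXiv:1905.00947, 2019.

\bibitem{SA} H. A. Simon and A. Ando. Aggregation of variables in dynamic systems. \textit{Econometrica}, 29(2), 1961.

\bibitem{CWSC} M. Coderch, A. S. Willsky, S. S. Sastry, and D. A. Casta\~non. Hierarchical aggregation of linear systems with multiple time scales. \textit{IEEE Trans. Automatic Control}, 28(11), 1983.

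\bibitem{AMO} R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. \textit{Network Flows: Theory, Algorithms, and Applications}. Prentice Hall, 1993.

\bibitem{Tre} L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In \textit{Proc. STOC}, 2001.

\bibitem{KN} G. Kortsarz and Z. Nutov. Approximating some network design problems with node costs. \textit{Theoretical Computer Science}, 412(35), 2011.

\bibitem{LL} M. Levene and G. Loizou. Kemeny's constant and the random surfer. \textit{American Mathematical Monthly}, 109(8), 2002.

\end{thebibliography}

\end{document}
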